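\documentclass[12pt,preprint]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\Frechet}{Fr\'{e}chet}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Dom}{\mathcal{U}}
\newcommand{\Barron}{\mathcal{B}_{\beta,c}(\Dom)}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{frontmatter}

\title{Approximation Rates in \Frechet{} Metrics:
A Short Proof and the Sharp Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Learning a linear operator through its symbol leads to approximation problems
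in which the error is measured by a \Frechet{} metric.
The main theorem of Abdeljawad and Dittrich on this problem turns rates for the
individual semi-norms into a network width that guarantees a prescribed error.
We give a short proof that estimates the gap between the error and the total
weight of the metric, so that the tail of the series can be discarded.
The argument also determines the correct constant.
If the series defining the metric starts at index one, we obtain exactly the
stated width.
If it starts at index zero, as it does in the original statement, that statement
is false, with a counterexample in $\RR^4$.
In this case we prove it, under the same hypotheses, with an additional factor
$2$ inside the inverse rate, and we show that no smaller factor suffices.
We also identify all tolerances for which the unmodified statement is true.
\end{abstract}

\begin{keyword}
Neural Networks\sep Approximation Rates\sep Symbol Approximation\sep
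Barron Spaces\sep \Frechet{} Spaces
\MSC[2020] 41A25\sep 41A46\sep 41A65\sep 68T07
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

\emph{Operator learning} uses neural networks as surrogates for maps between
function spaces. Its approximation theory goes back to the universality theorem
of Chen and Chen \cite{Chen95}.
For a Fourier multiplier or a pseudodifferential operator, one may approximate
the symbol in place of the operator.
A space $\V$ of symbols typically carries a sequence of semi-norms $p_k$, and a
natural measure for the size of an error $g\in\V$ is then
\begin{equation}\label{eq:metric}
    d_\V(g):=\sum_{k=j}^\infty\frac{1}{2^k}\frac{p_k(g)}{1+p_k(g)},
\end{equation}
where the first index $j$ is $0$ or $1$ according to convention.

Several lines of research meet in this setting.
Benth, Detering, and Galimberti \cite{Benth23} proved universality for networks
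on \Frechet{} spaces, and Korolev \cite{Korolev22} obtained Monte Carlo rates
for Banach-space-valued networks with the error measured in a weak-$*$ metric.
Aksoy and Lewicki \cite{Aksoy16} studied how slowly errors of best approximation
can decay in \Frechet{} spaces.
For a single norm, rates for shallow networks are available from the work of
Barron \cite{Barron93} and, in Sobolev norms of every order, from Siegel and Xu
\cite{Siegel22}.

The work closest to ours is that of Abdeljawad and Dittrich \cite{AD}.
Their main result, \cite[Theorem~3.1]{AD}, converts rates for the individual
$p_k$ into an explicit width at which the error in $d_\V$ is below a given
$\eps$.
Their proof follows the classical argument that \eqref{eq:metric} generates the
semi-norm topology (see \cite[Proposition~IV.2.1]{Conway90}): the series is cut
at an index $\ell$, and its head and tail are estimated separately.
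The setting, the choice of $\ell$, and the form of the width used below are all
taken from \cite{AD}.
Our statements about that paper refer to its arXiv version.

In this work, we subtract the error from the total weight $\sum_{k\geq j}2^{-k}$
and bound the difference from below.
This reduces the proof to one chain of inequalities, whose outcome is the best
possible bound.

The constant in this bound depends on the first index $j$.
For $j=1$, which corresponds to the sum over $\NN$ in \cite[Section~2]{AD}, we
obtain the width of \cite[Theorem~3.1]{AD} without any change.
That theorem is, however, stated with $j=0$, and \emph{in this form it is false}.
We therefore prove it with one constant changed from $1$ to $2$, and show that
$2$ is the smallest admissible value.
The unmodified width still gives an error below $3\eps/2$, and we determine
exactly when it guarantees an error below $\eps$.
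The application to the exponential spectral Barron space is not affected.

Section~\ref{sec:prelim} fixes the notation.
Section~\ref{sec:monotonic} contains the main theorem and its proof, followed by
its optimality and the application to Barron spaces.
Section~\ref{sec:bounded} applies the same argument to semi-norms of bounded
growth, and the appendix treats a boundary case of the optimality result.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\NN=\{1,2,\dots\}$ and $\V$ is a real or complex vector space with
a separating sequence of semi-norms $\{p_k\}_{k=j}^\infty$, $j\in\{0,1\}$.
Completeness plays no role. The total weight of the metric \eqref{eq:metric} is
\[
    A:=\sum_{k=j}^\infty 2^{-k}
    =\begin{cases}2,&j=0,\\ 1,&j=1.\end{cases}
\]

\begin{definition}[Approximation Error and Rates]
Given approximation classes $\Sigma_N\subset\V$, $N\in\NN$, the approximation
error of $f\in\V$ is
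\[
    E_N(f):=\inf_{f_N\in\Sigma_N}d_\V(f-f_N).
\]
A \emph{rate} is a decreasing bijection $r:[1,\infty)\to(0,r(1)]$.
\end{definition}

Since $d_\V(g)<A\leq2$ for all $g$, any approximant meets a tolerance
$\eps\geq2$. We therefore consider $0<\eps<2$ and set
\[
    \ell_\eps:=\lceil-\log_2\eps\rceil+1,
    \qquad\text{so that}\qquad
    \ell_\eps\in\NN\quad\text{and}\quad 2^{1-\ell_\eps}\leq\eps.
\]

\section{\Frechet{}-Approximation under Monotonic Growth}\label{sec:monotonic}

We state the width with a free constant $\kappa$.
The width proposed in \cite[Theorem~3.1]{AD} is the case $\kappa=1$.
The hypotheses are those of that theorem, except that we need the rates only for
the target at hand.

\begin{theorem}[Sufficient Width under Monotonic Growth]\label{thm:main}
Let $M_\ell>0$ be constants with
\begin{equation}\label{eq:growth}
    p_k(g)\leq M_\ell\,p_\ell(g)
    \qquad\text{for all }g\in\V\text{ and }j\leq k\leq\ell.
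\end{equation}
Let $f\in\V$, and suppose that there are $C_f>0$ and rates $r_\ell$ with
\begin{equation}\label{eq:rate}
    \inf_{f_N\in\Sigma_N}p_\ell(f-f_N)\leq C_f\,r_\ell(N)
    \qquad\text{for all }\ell,N\in\NN.
\end{equation}
For $0<\eps<2$ and $\kappa>0$, put
\begin{equation}\label{eq:width}
    N_\eps(\kappa):=
    \left\lceil r_{\ell_\eps}^{-1}\left(\min\left\{r_{\ell_\eps}(1),
    \frac{1}{\kappa\,2^{\ell_\eps}C_fM_{\ell_\eps}}\right\}\right)\right\rceil.
\end{equation}
Then
\begin{equation}\label{eq:bound}
    E_N(f)\leq\frac{A+\kappa}{\kappa\,2^{\ell_\eps}+1}
    \qquad\text{for all }N\geq N_\eps(\kappa).
\end{equation}
In particular, $E_N(f)<\eps$ for all $N\geq N_\eps(A)$.
\end{theorem}

The idea is that $1-\frac{s}{1+s}=\frac{1}{1+s}$ turns $A-d_\V(g)$ into a series
of positive terms, which any partial sum bounds from below.

\begin{proof}
Write $\ell=\ell_\eps$ and $E=E_N(f)$.
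For every $g\in f-\Sigma_N$, we get from $E\leq d_\V(g)$ and \eqref{eq:growth}
that
\begin{equation}\label{eq:key}
    (A-E)\bigl(1+M_\ell p_\ell(g)\bigr)
    \geq\sum_{k=j}^\infty\frac{1}{2^k}\frac{1+M_\ell p_\ell(g)}{1+p_k(g)}
    \geq\sum_{k=j}^{\ell}\frac{1}{2^k}
    =A-2^{-\ell}.
\end{equation}
As $r_\ell$ decreases, \eqref{eq:rate} and \eqref{eq:width} give
$\inf_g M_\ell p_\ell(g)\leq 2^{-\ell}/\kappa$.
Since $A-E>0$, it follows that $(A-E)(1+2^{-\ell}/\kappa)\geq A-2^{-\ell}$,
which is \eqref{eq:bound}.
For $\kappa=A$, the bound is $2A/(A2^\ell+1)<2^{1-\ell}\leq\eps$.
\end{proof}

\begin{remark}\label{rem:comparison}
The pointwise estimate behind \eqref{eq:key} is algebraically equivalent to
\cite[(3.3)]{AD}, which is correct. The simplification lies in how it is
obtained and used.
The proof in \cite{AD} bounds the head by the monotonicity of $s/(1+s)$, bounds
the tail, passes the infimum through this nonlinear function, linearizes the
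result, and minimizes over an auxiliary set of widths.
In \eqref{eq:key} the tail is simply dropped, and the left-hand side is affine
in $p_\ell(g)$, so the rate can be inserted directly.

The linearization is also where a factor is lost.
The display following \cite[(3.3)]{AD} uses
$(2-2^{-\ell})\frac{s}{1+s}\leq s$, which fails for $0<s<1-2^{-\ell}$.
Keeping the factor $2-2^{-\ell}$ on the right would repair that argument for
$\kappa=2$, but would not give the sharp bound \eqref{eq:bound}.
\end{remark}

\subsection{Optimality of the Constant}

For $j=1$ we have $A=1$, so Theorem~\ref{thm:main} gives the width of \cite{AD}.
For $j=0$, the next result shows that \eqref{eq:bound} accounts for every case
in which the width \eqref{eq:width} is sufficient.
The examples in its proof satisfy \eqref{eq:rate} for every element of $\V$, as
is required in \cite{AD}.

\begin{proposition}[Exact Range of Validity]\label{prop:sharp}
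Let $j=0$, $0<\eps<2$, and $\kappa>0$. The implication
\begin{equation}\label{eq:implication}
    N\geq N_\eps(\kappa)\quad\Longrightarrow\quad E_N(f)<\eps
\end{equation}
holds for all data satisfying \eqref{eq:growth} and \eqref{eq:rate} if and only if
\[
    \eps>B:=\frac{2+\kappa}{\kappa\,2^{\ell_\eps}+1}.
\]
It holds for all such data and all $\eps\in(0,2)$ if and only if $\kappa\geq2$.
\end{proposition}

\begin{proof}
If $\eps>B$, then \eqref{eq:implication} follows from \eqref{eq:bound}.
The case $\eps=B$ is treated in \ref{app:boundary}.
Let $\eps<B$, and write $\ell=\ell_\eps$ and $u=2^{-\ell}/\kappa$, so that
$B=(2u+2^{-\ell})/(1+u)$.

For an integer $m\geq2$ and $W\geq1$, take $\V=\RR^m$ with
\[
    p_k:=w_k\|\cdot\|_\infty,
    \qquad
    w_k:=\begin{cases}1,&k\leq\ell,\\ W,&k>\ell.\end{cases}
\]
Then \eqref{eq:growth} holds with all constants equal to $1$.
Let $\Sigma_N$ consist of the vectors with at most $N$ nonzero entries.
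Keeping the $N$ entries of $h\in\RR^m$ that are largest in modulus leaves an
error of at most $\|h\|_1/(N+1)$ in the maximum norm, because $N+1$ entries
cannot all exceed this value in modulus.
(This is the simplest case of Stechkin's estimate; cf.\ \cite{DeVore98}.)
Hence every $h$ satisfies \eqref{eq:rate} with $r_k(s)=w_k/(s+1)$ and
$C_h=\|h\|_1$, where we take $C_h=1$ if $h=0$.

For $f=(u,\dots,u)$ we have $C_f=mu$, and therefore
$N_\eps(\kappa)=r_\ell^{-1}(1/m)=m-1$.
Every vector in $\Sigma_{m-1}$ has a zero entry, so its distance from $f$ in the
maximum norm is at least $u$, with equality for the zero vector. Thus
\begin{equation}\label{eq:example}
    E_{m-1}(f)=(2-2^{-\ell})\frac{u}{1+u}+2^{-\ell}\frac{Wu}{1+Wu}.
\end{equation}
This tends to $B$ as $W\to\infty$, so \eqref{eq:implication} fails for large $W$.

Finally, the smallest $\eps$ with $\ell_\eps=\ell$ is $2^{1-\ell}$, and for this
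value the condition $\eps>B$ reads $\kappa>2-2^{1-\ell}$.
It holds for every $\ell\in\NN$ exactly when $\kappa\geq2$.
\end{proof}

\begin{remark}[The Unmodified Width]
For $j=0$ and $\kappa=1$, the bound \eqref{eq:bound} is
$3/(2^{\ell_\eps}+1)<3\eps/2$.
Among the tolerances $\eps\in(0,2)$, the statement of \cite[Theorem~3.1]{AD} is
thus true precisely for those with $\eps>3/(2^{\ell_\eps}+1)$.
For a concrete counterexample, take $\eps=1/2$, $m=4$, and $W=16$.
Then $\ell_\eps=2$, $f=(\frac14,\frac14,\frac14,\frac14)$, and $N_\eps(1)=3$,
whereas \eqref{eq:example} gives
\[
    E_3(f)=\frac74\cdot\frac15+\frac14\cdot\frac45=\frac{11}{20}>\frac12.
\]
\end{remark}

\subsection{Application to the Exponential Spectral Barron Space}

Let $\Dom=[0,1]^d$, $0<\beta<1$, and $c>0$.
Following \cite{Siegel22}, the space $\Barron$ consists of all $f:\Dom\to\RR$ with
\[
    \|f\|_{\Barron}:=
    \inf_{\substack{f_e\in L^1(\RR^d)\\ f_e|_\Dom=f}}
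    \int_{\RR^d}e^{c|\xi|^\beta}|\hat f_e(\xi)|\,\mathrm{d}\xi<\infty,
\]
where $\hat f_e(\xi)=\int f_e(x)e^{-2\pi i\xi\cdot x}\,\mathrm{d}x$.
The Fourier convention of \cite{AD} only rescales $c$ and the norm.
The approximation class is
\[
    \Sigma_{N,M}:=\left\{\sum_{n=1}^Na_ne^{2\pi i\theta_n\cdot x}:
    \theta_n\in\RR^d,\ a_n\in\mathbb{C},\ \sum_{n=1}^N|a_n|\leq M\right\}.
\]
By \cite[Theorem~2]{Siegel22}, there are positive constants $K$, $c_\ell$, and
$C_\ell$, independent of $f$ and $N$, such that
\begin{equation}\label{eq:siegel}
    \inf_{f_N\in\Sigma_{N,M}}\|f-f_N\|_{H^\ell(\Dom)}
    \leq C_\ell\|f\|_{\Barron}\,e^{-c_\ell N^{\beta/d}}
\end{equation}
for all $\ell,N\in\NN$, $f\in\Barron$, and $M\geq K\|f\|_{\Barron}$.
The constant $K$ comes from \cite[Lemma~2]{Siegel22} and does not depend on $\ell$.

\begin{corollary}[Sufficient Width for Barron Functions]
Let $j=0$, $\V=\bigcap_kH^k(\Dom)$, and $p_k=\|\cdot\|_{H^k(\Dom)}$.
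Let $0\neq f\in\Barron$, $M\geq K\|f\|_{\Barron}$, and $\Sigma_N=\Sigma_{N,M}$.
Then, for $0<\eps<2$, we have $E_N(f)<\eps$ for every $N\in\NN$ with
\[
    N\geq\left(\frac{1}{c_{\ell_\eps}}
    \max\Bigl\{0,\ln\bigl(2^{\ell_\eps+1}C_{\ell_\eps}\|f\|_{\Barron}\bigr)\Bigr\}
    \right)^{d/\beta}.
\]
\end{corollary}

\begin{proof}
By \eqref{eq:siegel}, Theorem~\ref{thm:main} applies with $M_\ell=1$,
$C_f=\|f\|_{\Barron}$, and $r_\ell(s)=C_\ell e^{-c_\ell s^{\beta/d}}$.
The condition on $N$ is $N\geq N_\eps(2)$.
\end{proof}

Since \cite[Corollary~3.3]{AD} asserts only the existence of suitable constants,
it is recovered by renaming $2C_\ell$ as $C_\ell$.

\section{\Frechet{}-Approximation under Bounded Growth}\label{sec:bounded}

Inequality \eqref{eq:key} uses only that one semi-norm dominates
$p_j,\dots,p_\ell$.
It therefore also covers \cite[Theorem~4.1]{AD}, where a rate is known for $p_0$
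alone.

\begin{theorem}[Sufficient Width under Bounded Growth]
Let $j=0$, and let $\{M_\ell\}_{\ell=0}^\infty$ be a positive non-decreasing
sequence with $p_\ell\leq M_\ell\,p_0$ on $\V$ for all $\ell$.
Let $f\in\V$, and suppose that there are $C_f>0$ and a rate $r$ with
\[
    \inf_{f_N\in\Sigma_N}p_0(f-f_N)\leq C_f\,r(N)\qquad\text{for all }N\in\NN.
\]
For $0<\eps<2$ and $\kappa>0$, define $N_\eps(\kappa)$ by \eqref{eq:width} with
$r$ in place of $r_{\ell_\eps}$.
Then \eqref{eq:bound} holds with $A=2$.
In particular, $E_N(f)<\eps$ for all $N\geq N_\eps(2)$.
\end{theorem}

\begin{proof}
For $k\leq\ell$ we have $p_k\leq M_kp_0\leq M_\ell p_0$.
Hence the proof of Theorem~\ref{thm:main} applies with $M_\ell p_0$ in place of
$M_\ell p_\ell$ and $r$ in place of $r_\ell$.
\end{proof}

The example on $\RR^m$ in Proposition~\ref{prop:sharp} satisfies these hypotheses
with $M_k=w_k$ and $r(s)=1/(s+1)$, and its width is again $m-1$.
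For any $\kappa<2$, it applies with $\eps=2^{1-\ell}$ and $\ell$ large.
Thus \cite[Theorem~4.1]{AD}, which is stated with $\kappa=1$, needs the same
correction, and $\kappa=2$ is optimal here as well.

\begin{thebibliography}{9}

\bibitem{AD}
A.~Abdeljawad and T.~Dittrich,
``Approximation rates in \Frechet{} metrics: Barron spaces, Paley-Wiener spaces,
and Fourier multipliers,''
\emph{Neural Computation}, vol.~38, no.~2, 2026.
Cited according to arXiv:2501.04023.

\bibitem{Aksoy16}
A.~G.~Aksoy and G.~Lewicki,
``Bernstein's lethargy theorem in \Frechet{} spaces,''
arXiv:1503.06190, 2015.

\bibitem{Barron93}
A.~R.~Barron,
``Universal approximation bounds for superpositions of a sigmoidal function,''
\emph{IEEE Transactions on Information Theory}, vol.~39, no.~3, pp.~930--945, 1993.

\bibitem{Benth23}
F.~E.~Benth, N.~Detering, and L.~Galimberti,
``Neural networks in \Frechet{} spaces,''
\emph{Annals of Mathematics and Artificial Intelligence}, vol.~91, 2023.
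arXiv:2109.13512.

\bibitem{Chen95}
T.~Chen and H.~Chen,
``Universal approximation to nonlinear operators by neural networks with
arbitrary activation functions and its application to dynamical systems,''
\emph{IEEE Transactions on Neural Networks}, vol.~6, no.~4, pp.~911--917, 1995.

\bibitem{Conway90}
J.~B.~Conway,
\emph{A Course in Functional Analysis}, 2nd~ed. Springer, 1990.

\bibitem{DeVore98}
R.~A.~DeVore,
``Nonlinear approximation,''
\emph{Acta Numerica}, vol.~7, pp.~51--150, 1998.

\bibitem{Korolev22}
Y.~Korolev,
``Two-layer neural networks with values in a Banach space,''
\emph{SIAM Journal on Mathematical Analysis}, vol.~54, no.~6, 2022.
arXiv:2105.02095.

\bibitem{Siegel22}
J.~W.~Siegel and J.~Xu,
``High-order approximation rates for shallow neural networks with cosine and
ReLU$^k$ activation functions,''
\emph{Applied and Computational Harmonic Analysis}, vol.~58, pp.~1--26, 2022.
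Cited according to arXiv:2012.07205.

\end{thebibliography}

\appendix

\section{Observations on the Boundary Case}\label{app:boundary}

We complete the proof of Proposition~\ref{prop:sharp} by showing that
\eqref{eq:implication} can fail when $\eps=B$.
As before, let $\ell=\ell_\eps$ and $u=2^{-\ell}/\kappa$.
On $\V=\RR^2$, put $p_k(x,y)=|x|$ for $k\leq\ell$ and $p_k(x,y)=|x|+|y|$ for
$k>\ell$.
This sequence is separating and satisfies \eqref{eq:growth} with all constants
equal to $1$. Let
\[
    \Sigma_1:=\{g\in\V:d_\V(g)\geq B\},
    \qquad
    \Sigma_N:=\V\quad\text{for }N\geq2.
\]
For every $x>u$,
\[
    \lim_{y\to\infty}d_\V\bigl((x,y)\bigr)
    =2-\frac{2-2^{-\ell}}{1+x}
    >2-\frac{2-2^{-\ell}}{1+u}=B.
\]
Hence $\Sigma_1$ is nonempty and $\inf_{g\in\Sigma_1}p_k(g)\leq u$ for $k\leq\ell$.

Fix $g_0\in\Sigma_1$, which is necessarily nonzero, and set $r_k(s)=u/s$ for
$k\leq\ell$ and $r_k(s)=p_{\ell+1}(g_0)/s$ for $k>\ell$.
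Then $\inf_{g\in\Sigma_1}p_k(g)\leq r_k(1)$ for all $k$.
By the triangle inequality, every $h\in\V$ satisfies \eqref{eq:rate} with
$C_h=1+\max_k p_k(h)/r_k(1)$, where the maximum is over at most two distinct
values.
For $f=0$ we obtain $C_f=1$ and $N_\eps(\kappa)=r_\ell^{-1}(u)=1$, while
$E_1(f)\geq B=\eps$ by the definition of $\Sigma_1$.

\end{document}
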